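# THE EXACT SIZE OF LINEAR-CODE INFERENCE LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smallest min-plus network for inference over a $q$-ary linear code of length $n$ was recently shown to have size between $q^\rho$ and $O(nq+nq^{2\rho})$, where $\rho$ is the interface dimension of the code. We determine this size exactly, for every linear code. It is the node count of min-sum on the best tree realization. The formula counts literals, additions and comparisons, and it is unchanged if an error below $1/8$ is allowed on the unit cube of scores. We then admit positive scalar gates and signed affine preprocessing, both excluded from the earlier code bound, and charge only for comparisons. For a code of dimension $k$ and treewidth $\kappa$, the optimum lies between $q^\kappa-1$ and $k(q^\kappa-1)$, and both ends are attained. The lower bound persists under smoothing at every finite scale: a network with fewer regularized gates has a relative error bounded away from zero, uniformly over scales, weights and temperatures. For the cycle code of the $N\times N$ grid, the complexity is $2^{N+O(\log N)}$ in all these models, although the polytope has a polynomial-size extended formulation.

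## 1 Introduction

Given a relation $\mathcal R\subseteq\Sigma^X$ and a score $u_{i,a}$ for each position and symbol, an inference layer returns the cost of the cheapest feasible word,

$$\Phi_{\mathcal R}(u)=\min_{r\in\mathcal R}\sum_{i\in X}u_{i,r_i}.\tag{1}$$

Anonymous (2027) showed that a smoothed network with sublinear error along score rays has at least $S_{\min}(\mathcal R)$ nodes, the size of the smallest exact min-plus network. For a linear code $\mathcal C\le\mathbb F_q^X$ of length $n$, that paper proves

$$q^{\rho}\le S_{\min}(\mathcal C)\le O(nq+nq^{2\rho}).\tag{2}$$

This leaves three questions open. The exponents in (2) differ by a factor of two. The lower bound does not allow a value to be multiplied by a positive weight. Finally, the transfer to smoothed networks is informative only when the scores are large compared with the temperatures and constants. We address all three.

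First, we replace (2) by an identity:

$$S_{\min}(\mathcal C)=\min_T\sum_{v\in T}\bigl(2q^{\omega(v)}-q^{\lambda(v)}\bigr).\tag{3}$$

Here $T$ ranges over rooted binary trees with leaf set $X$, and $\omega(v)$ and $\lambda(v)$ are the constraint and state dimensions of the minimal realization of $\mathcal C$ on $T$. The sum counts the nodes of min-sum on that realization. A general network may use different trees for different codewords and share values among them. By Theorem 8, this never saves a single node.

Second, we make all nonnegative combinations of gate values and all affine functions of the scores free. Let $M(\mathcal C)$ be the least number of binary $\min$ gates that is then needed. Theorem 9 states that

$$q^{\kappa}-1\le M(\mathcal C)\le k\,(q^{\kappa}-1),\tag{4}$$

where $k=\dim\mathcal C$ and $\kappa\ge\rho$ is the treewidth of the code. Up to sign, this model contains tropical circuits with scalar gates and input-convex maxout networks. The rectangle method behind (2) does not apply to it, because the terms of a weighted sum may depend on overlapping sets of coordinates. We use a Singleton-type bound derived from tangent cones of the codeword polytope, and then uncross the overlapping sets.

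Third, we show that a regularized network $F$ with fewer than $q^\kappa-1$ gates satisfies

$$\sup_{u\in[0,t]^{qn}}|F(u)-\Phi_{\mathcal C}(u)|\ge\eta(\mathcal C)\,t\qquad\text{for every }t>0,\tag{5}$$

where $\eta(\mathcal C)>0$ depends on the code alone. This rests on (4) even when $F$ has no scalar gates, since a softmin at high temperature acts as an average. Section 5 shows that a lower bound on $S_{\min}$ alone cannot give such a statement.

## 2 Hard Inference Layers

Throughout, $n=|X|$, $q=|\Sigma|\ge2$ and $\mathcal R\ne\varnothing$. A vector in $\mathbb R^{qn}=\mathbb R^{X\times\Sigma}$ has one *block* of $q$ entries for each $i\in X$. We write $\chi_r$ for the one-hot vector of a word $r$, so that $\Phi_{\mathcal R}(u)=\min_{r\in\mathcal R}\langle u,\chi_r\rangle$. This function is positively homogeneous and satisfies $\Phi_{\mathcal R}(\mathbf 1+u)=n+\Phi_{\mathcal R}(u)$.

A *pure network* is a finite DAG of literals $u_{i,a}$, real constants, and binary $+$ and $\min$ gates. As in Anonymous (2027), its size is the number of nodes other than constants. The least size of a pure network computing $\Phi_{\mathcal R}$ is $S_{\min}(\mathcal R)$. Our results hold whether exactness is required on all scores or only on nonnegative ones.

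A *weighted network* with $m$ gates computes functions $f_1,\dots,f_m$ by

$$f_g=\psi_g(y_{g,1},y_{g,2}),\qquad y_{g,j}=\ell_{g,j}(u)+\sum_{h<g}w_{g,j,h}f_h,\qquad w_{g,j,h}\ge0.\tag{6}$$

The affine forms $\ell_{g,j}$ may have coefficients of either sign. We call the expressions $y_{g,j}$ *sums*. The output is one further sum, which may involve all $m$ gates. The network is *hard* if every $\psi_g$ is $\min$ and every affine form is linear. Put

$$M(\mathcal R):=\min\{m:\text{a hard weighted network with $m$ gates computes }\Phi_{\mathcal R}\text{ on }\mathbb R^{qn}\}.$$

A scalar tropical circuit (STC; Hertrich & Stargalla, 2026), written with $\min$, is a hard weighted network with the same number of $\min$ gates. Thus $M$ is a lower bound on STC size. Negating an input-convex network (Amos et al., 2017) with ReLU or rank-2 maxout units gives a weighted network with one $\min$ gate per unit.

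## 3 Smoothed Gates and Their Shadows

### 3.1 Two classes of gates

**Definition 1.** *A gate $\psi:\mathbb R^2\to\mathbb R$ is* deformed *if $\sup|\psi-\min|<\infty$. It is* regularized *if $\psi(a,b)=b+\varphi(a-b)$ for a concave, nondecreasing, 1-Lipschitz function $\varphi:\mathbb R\to\mathbb R$.*

A weighted network is deformed, or regularized, if all its gates are. A *scalar-free deformed network* is a pure network with deformed gates in place of its $\min$ gates.

The operators of Mensch & Blondel (2018) have the form $\inf_{p\in[0,1]}\{pa+(1-p)b+\Omega(p)\}$. For bounded $\Omega$ they belong to both classes. Examples are $\min$ itself and $\operatorname{softmin}_\beta(a,b)=-\beta\log(e^{-a/\beta}+e^{-b/\beta})$ for every $\beta>0$.

### 3.2 Shadows at infinity and at a point

The *tropical shadow* $\widetilde F$ of a deformed network $F$ has $\min$ in place of each deformed gate and $0$ in place of each additive constant. The following lemma is due to Anonymous (2027, Lemma 4 and Proposition 8).

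**Lemma 2.** *For a deformed network $F$, scalar-free or weighted, $E(F):=\sup_u|F(u)-\widetilde F(u)|$ is finite.*

*Proof.* Use induction along the network. A linear combination of bounded errors is bounded, $\min$ is 1-Lipschitz in the supremum norm, and each deformed gate adds a bounded error. □

At finite scale we use a second shadow, obtained by differentiation, together with a closure property. Both lemmas are proved in Appendix A.

**Lemma 3.** *Let $F$ be a regularized weighted network with $m$ gates, and fix $u_0$. The directional derivative $\xi\mapsto\lim_{s\downarrow0}(F(u_0+s\xi)-F(u_0))/s$ is computed by a hard weighted network with $m$ gates.*

**Lemma 4.** *Let $Q=[-1,1]^{qn}$. Suppose that regularized weighted networks with at most $m$ gates converge uniformly on $Q$ to a function $f$. Then some regularized weighted network with at most $m$ gates equals $f$ on $\frac12Q$.*

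Lemma 4 assumes no bound on the weights, constants or temperatures.

### 3.3 Transfer of lower bounds

**Theorem 5.** *Let $\mathcal R$ be any relation.*

1. *If a deformed weighted network $F$ satisfies $|F(tu)-\Phi_{\mathcal R}(tu)|=o(t)$ as $t\to\infty$ for every $u\ge0$, then it has at least $M(\mathcal R)$ gates.*
2. *There is $\eta(\mathcal R)>0$ such that every regularized weighted network with fewer than $M(\mathcal R)$ gates has error at least $\eta(\mathcal R)t$ somewhere on $[0,t]^{qn}$, for every $t>0$.*

*Proof.* (1) By Lemma 2 and homogeneity, $\widetilde F=\Phi_{\mathcal R}$ on the nonnegative orthant. The directional derivative of $\Phi_{\mathcal R}$ at $\mathbf 1$ is $\Phi_{\mathcal R}$. Apply Lemma 3 to $\widetilde F$ at $\mathbf 1$.

(2) Otherwise there are such networks $F_j$ and scales $t_j>0$ for which the error on $[0,t_j]^{qn}$, divided by $t_j$, tends to zero. The functions
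$$\xi\mapsto\tfrac2{t_j}F_j\bigl(\tfrac{t_j}2(\mathbf 1+\xi)\bigr)-n$$
are regularized weighted networks with the same gate counts, and they converge to $\Phi_{\mathcal R}$ uniformly on $Q$. Lemma 4, followed by Lemma 3 at the origin, gives a hard weighted network for $\Phi_{\mathcal R}$ with fewer than $M(\mathcal R)$ gates. This is a contradiction. □

## 4 The Complexity of Linear Codes

### 4.1 Widths and the main theorems

Let $\mathcal C\le\mathbb F_q^X$ have dimension $k\ge1$. For $S\subseteq X$, let $\overline S=X\setminus S$, let $\mathcal C_S$ be the subcode of words supported in $S$, and put

$$d(S)=\dim\mathcal C_S,\qquad\lambda(S)=k-d(S)-d(\overline S).$$

The function $d$ is monotone. Since $\mathcal C_A\cap\mathcal C_B=\mathcal C_{A\cap B}$ and $\mathcal C_A+\mathcal C_B\subseteq\mathcal C_{A\cup B}$, it is also supermodular:

$$d(A)+d(B)\le d(A\cup B)+d(A\cap B).\tag{7}$$

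**Definition 6.** *A* decomposition of $S\subseteq X$ *is a finite rooted tree with a set $S_v$ at each node. The root carries $S$, and the children of $v$ carry pairwise disjoint subsets of $S_v$. Put*

$$L_v=\mathcal C_{\overline{S_v}}\oplus\bigoplus_{v'\text{ child of }v}\mathcal C_{S_{v'}},\qquad\omega(v)=k-\dim L_v,\qquad\lambda(v)=\lambda(S_v).$$

*The* width *of the decomposition is $\max_v\omega(v)$, and $\kappa(S)$ is the least width of a decomposition of $S$. A* binary decomposition *is a decomposition of $X$ whose leaves carry singletons and in which every other set is the union of the sets at its two children.*

The number $\kappa=\kappa(X)$ is the *treewidth* of the code (Forney, 2003; Kashyap, 2009). The interface dimension $\rho$ in (2) is the minimum of $\max_v\lambda(v)$ over binary decompositions. For a binary decomposition $T$, define

$$\tau(T)=\sum_{v\in T}q^{\omega(v)},\qquad\mu(T)=\sum_{v\in T}\bigl(q^{\omega(v)}-q^{\lambda(v)}\bigr).\tag{8}$$

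Both sums include the leaves and the root.

**Lemma 7.** *Some binary decomposition $T$ has width $\kappa$, and any such $T$ has $\mu(T)\le k(q^\kappa-1)$. Moreover $\max\{1,\rho\}\le\kappa\le\max\{1,2\rho\}$.*

**Theorem 8.** *For every nonzero linear code, with $T$ ranging over binary decompositions,*

$$S_{\min}(\mathcal C)=\min_T\bigl(\tau(T)+\mu(T)\bigr).$$

*Among pure networks for $\Phi_{\mathcal C}$, the least number of $\min$ gates is $\min_T\mu(T)$, and the least combined number of literals and $+$ gates is $\min_T\tau(T)$. All three lower bounds hold for every pure network $F$ such that, for some $t>0$,*

$$\sup_{u\in[0,t]^{qn}}|F(u)-\Phi_{\mathcal C}(u)|<t/8.\tag{9}$$

A binary decomposition has $2n-1$ nodes, so in particular $q^\kappa\le S_{\min}(\mathcal C)<4nq^\kappa$.

**Theorem 9.** *For every nonzero linear code, $q^\kappa-1\le M(\mathcal C)\le k(q^\kappa-1)$.*

**Outline of the lower bounds.** In a pure network, the parse of each codeword $c$ induces a binary decomposition $T_c$. The codewords that use a node $v$ of $T_c$ lie in one coset of $L_v$. Double counting then bounds the number of literals and additions by the average of $\tau(T_c)$. For comparisons, we list the codewords in a randomly translated lexicographic order. Every codeword after the first that visits a new node accounts for a separate $\min$ gate. The expected number of such codewords is at least the average of $\mu(T_c)$. Both averages involve the same trees, so the bounds add (Appendix B).

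In a weighted network, the codewords that use a gate need not respect a coset structure. We prove a weaker property: within the scope of the gate, any two of them disagree on a union of supports of codewords. This gives the same bound on their number. An uncrossing lemma then shows that every codeword uses a sum shared by at most $q^{k-\kappa}$ codewords, and that $m+1$ such sums cover the code (Appendix C).

### 4.2 Upper bound and code families

The matching construction is min-sum on the minimal tree realization of Forney (2003). Appendix D verifies the count and proves Lemma 7 and Proposition 12.

**Proposition 10.** *For every binary decomposition $T$, there is a constant-free pure network for $\Phi_{\mathcal C}$ with $\mu(T)$ $\min$ gates and $\tau(T)$ other nodes.*

**Corollary 11.** *Let $\mathcal C$ be a nonzero linear code.*

1. *If a scalar-free deformed network $F$ is smaller than the right side of (3), then some $u_0\in[0,1]^{qn}$ satisfies $|F(tu_0)-\Phi_{\mathcal C}(tu_0)|\ge t/8-E(F)$ for all $t>0$.*
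2. *A deformed weighted network with $o(t)$ error on every nonnegative ray has at least $q^\kappa-1$ gates.*
3. *Every regularized weighted network with fewer than $q^\kappa-1$ gates satisfies (5).*

*Proof.* For (1), Theorem 8 gives $u_0\in[0,1]^{qn}$ with $|\widetilde F(u_0)-\Phi_{\mathcal C}(u_0)|\ge1/8$. Now use homogeneity and Lemma 2. Parts (2) and (3) combine Theorems 5 and 9. □

**Proposition 12.**

1. *The binary cycle code of the $N\times N$ grid, $N\ge3$, has $\kappa=N$. Hence*
$$2^N\le S_{\min}\le8N^22^N,\qquad 2^N-1\le M\le(N-1)^2(2^N-1).$$
2. *The binary cut code of a connected loopless graph $G$ with at least one edge has $\kappa=\operatorname{tw}(G)$. Hence an input-convex network for the weighted maximum cut of $G$ needs at least $2^{\operatorname{tw}(G)}-1$ ReLU or rank-2 maxout units.*
3. *An MDS code with $2k\le n+1$ has $\kappa=k$ and $M=q^k-1$.*
4. *The code $\mathbb F_q^X$ has $\kappa=1$ and $M=k(q-1)$.*

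Parts (3) and (4) show that both ends of Theorem 9 are attained. By part (3), exhaustive search uses the fewest comparisons possible in a weighted network for any Reed–Solomon code of rate at most $1/2$. The table compares (2) with our bounds. It omits factors polynomial in $n$, and in the MDS row it takes $n$ divisible by $6$, so that $\rho=n/3$.

| Code | Lower bound in (2) | Upper bound in (2) | $S_{\min}$ and $M$ |
|---|---|---|---|
| $N\times N$ grid cycle code | $2^{N}$ | $4^{N}$ | $2^N$ |
| MDS code of rate $1/2$ | $q^{n/3}$ | $q^{2n/3}$ | $q^{n/2}$ |

## 5 Why Finite Scales Require the Weighted Bound

Theorem 5(2) has no analogue with $S_{\min}$ in place of $M$, even for scalar-free networks.

**Proposition 13.** *Let $N\ge3$ and $n=2N(N-1)$. Let $\mathcal R$ consist of the cycle code of the $N\times N$ grid together with all words of odd weight. A pure network with error below $t/8$ on $[0,t]^{2n}$ has size at least $2^{N-2}$. However, for every $\beta>0$, a scalar-free network of size $O(n)$ with one $\operatorname{softmin}_\beta$ gate has error at most $n^2t^2/(8\beta)$ there.*

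The proof is in Appendix D. On bounded scores, then, smoothing can compress a nonlinear relation superpolynomially at arbitrarily high accuracy. For a linear code, Corollary 11(3) limits the saving at high accuracy to a factor $O(n)$.

## 6 Related Work

The closest work is Anonymous (2027). We take from it the pure and deformed models, the tropical shadow, and the use of subtree exchange to fix the scope of a shared gate. Theorem 8 replaces its code bounds by an exact value. Theorem 9 supplies the code lower bound that its STC transfer theorem requires as a separate input.

The dimensions $\omega$ and $\lambda$ are those of minimal tree realizations (Forney, 2003; Kashyap, 2009), and $\kappa$ is the matroid treewidth of Hliněný & Whittle (2006). Kashyap & Thangaraj (2012) computed it for MDS and Reed–Muller codes. The count in (3) is the tree analogue of the Viterbi operation count, which the minimal trellis minimizes among trellises with a given coordinate order (McEliece, 1996; Vardy & Kschischang, 1996). These optimality results compare realizations with one another, whereas Theorem 8 compares them with all min-plus networks. Cheng & Pan (2026) give related width-based decoding algorithms.

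Our count of additions uses the weighting method of Jerrum & Snir (1982). Lower bounds for the other semiring operation, here $\min$, go back to Schnorr (1976). Treewidth also governs the monotone complexity of homomorphism polynomials (Komarath et al., 2022), and linear codes are established hard instances in knowledge compilation (de Colnet & Mengel, 2020). Our uncrossing step follows the submodular arguments of Robertson & Seymour (1991) and Amini et al. (2009). For hard gates, Lemma 3 is the passage to a face of the Newton polytope, as in Grochow et al. (2016).

With scalar gates, Hertrich & Stargalla (2026) prove exponential bounds for bipartite matchings and directed spanning trees. Their exponents are smaller than the scalar-free ones, and they ask for general conditions under which tropical lower bounds carry over to STCs. Theorems 8 and 9 show that linearity over a finite field is such a condition, with a loss of only $O(n)$. Extension complexity also bounds input-convex networks (Hertrich & Loho, 2024), and Pelleriti & Pokutta (2026) prove $\exp(\Omega(n))$ bounds even for approximate formulations of certain sparse parity systems. That route cannot give Theorem 9: the polytope of the grid cycle code is a planar cut polytope, which has a polynomial-size formulation (Barahona, 1993).

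## 7 Discussion: Scope and Open Problems

**Weights.** Theorem 9 is sharp as a bound in $\kappa$ and $k$, but for a given code it leaves a factor of at most $k$. We do not know whether $M(\mathcal C)=\min_T\mu(T)$ always holds. Negative weights on gate outputs are outside our model.

**Accuracy.** The tolerance $1/8$ in Theorem 8 is the same for all codes. The constant $\eta(\mathcal C)$ in (5) comes from compactness, and we have no explicit estimate for it. In particular, we do not claim that it is inverse polynomial in $n$.

## 8 Conclusion

Min-sum on the best tree realization is an optimal min-plus network for every linear code. When positive weights, signed preprocessing and regularized gates are allowed, the treewidth of the code still determines the exponent.

## Reproducibility statement

The paper has no experiments. Theorems 5, 8 and 9 are proved in full in the text and appendices. The external results used for Proposition 12 are stated in Appendix D.

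## AI use statement

An AI system developed the results and wrote the text. The proofs have not been machine-checked.

## A Proofs for Section 3

*Proof of Lemma 3.* Use induction along the network, with a dot denoting the directional derivative at $u_0$. The derivative of a sum is the same combination of the $\dot f_h$, with its affine form replaced by the linear part.

At a gate $f=b+\varphi(a-b)$, let $p_-\ge p_+$ be the left and right derivatives of $\varphi$ at $a(u_0)-b(u_0)$. Both lie in $[0,1]$. Since $\varphi$ is Lipschitz, the chain rule for one-sided derivatives gives
$$\dot f=\min\bigl\{p_-\dot a+(1-p_-)\dot b,\ \ p_+\dot a+(1-p_+)\dot b\bigr\}.$$
This is one $\min$ gate applied to two sums with nonnegative weights. □

*Proof of Lemma 4.* A regularized gate is concave and nondecreasing in both arguments, so every gate and every sum is a concave function of $u$. We rewrite each network in the sequence, preserving its values on $\frac12Q$, so that all its parameters are uniformly bounded.

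*Normalization.* For each gate choose an affine function $\ell_g\ge f_g$ with $\ell_g(0)=f_g(0)$, and put $\sigma_g=\max_Q(\ell_g-f_g)$. If $\sigma_g=0$, the gate is affine on $Q$ and we absorb it into the affine forms. Otherwise put $\hat f_g=(f_g-\ell_g)/\sigma_g$. This function vanishes at $0$, takes values in $[-1,0]$ on $Q$, and attains $-1$ there. On $Q$, every sum now has the form $y=\ell+\sum_hw_h\hat f_h$ with $\ell$ affine and $w_h\ge0$.

*Bounded sums have bounded coefficients.* Suppose $|y|\le B$ on $Q$. Choose $u\in Q$ with $\hat f_h(u)=-1$. Then
$$-4B\le y(u)+y(-u)-2y(0)=\sum_{h'}w_{h'}\bigl(\hat f_{h'}(u)+\hat f_{h'}(-u)\bigr)\le-w_h.$$
Hence $w_h\le4B$ for every $h$, and $|\ell|\le(4m+1)B$ on $Q$. The outputs are uniformly bounded on $Q$, so this applies to them.

*Bounding the inputs of a gate.* On $Q$ we can write $\hat f_g=b+\varphi(a-b)$. Here $a=(y_{g,1}-\ell_g)/\sigma_g$ and $b=(y_{g,2}-\ell_g)/\sigma_g$ are sums, and $\varphi(s)=\varphi_g(\sigma_gs)/\sigma_g$ is again as in Definition 1.

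Let $[s_1,s_2]$ be the range of $a-b$ on $\frac12Q$. Choose supporting lines $\Lambda_1,\Lambda_2$ of $\varphi$ at $s_1,s_2$, taking the same line if $s_1=s_2$. Their slopes satisfy $1\ge p_1\ge p_2\ge0$. Therefore
$$a^*=b+\Lambda_1(a-b),\qquad b^*=b+\Lambda_2(a-b)$$
are sums with nonnegative weights.

We have $a^*\ge\hat f_g\ge-1$ on $Q$, and $a^*(u_0)=\hat f_g(u_0)\le0$ at some $u_0\in\frac12Q$. For $u\in Q$, the point $u'=(4u_0-u)/3$ lies in $Q$. Concavity gives
$$0\ge a^*(u_0)\ge\tfrac14a^*(u)+\tfrac34a^*(u')\ge\tfrac14a^*(u)-\tfrac34.$$
Thus $-1\le a^*\le3$ on $Q$, and the same holds for $b^*$.

It remains to express $\hat f_g$ through these inputs. If $p_1=p_2$, then $\varphi=\Lambda_2$ on $[s_1,s_2]$, and we put $\varphi^*=0$. Otherwise let $\bar\varphi$ equal $\Lambda_1$ to the left of $s_1$, $\varphi$ on $[s_1,s_2]$, and $\Lambda_2$ to the right of $s_2$. Define $\varphi^*$ by
$$\varphi^*\bigl(\Lambda_1(s)-\Lambda_2(s)\bigr)=\bar\varphi(s)-\Lambda_2(s).$$
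The right side is concave with slopes in $[0,p_1-p_2]$. So $\varphi^*$ is concave, nondecreasing and 1-Lipschitz. In both cases $\hat f_g=b^*+\varphi^*(a^*-b^*)$ on $\frac12Q$. Evaluating at $u=0$ gives $|\varphi^*(0)|\le7$.

*Passing to the limit.* By induction, the rewritten networks agree with the original ones on $\frac12Q$. Pass to a subsequence on which the number of gates is constant and all weights and affine forms converge. By Arzelà–Ascoli, we may also assume that each $\varphi^*$ converges locally uniformly. The limits define a regularized weighted network. A further induction along the gates shows that its output is the pointwise limit of the outputs, so it equals $f$ on $\frac12Q$. □

## B Proof of the Exact Formula

A *parse* of a pure network is a tree obtained by unrolling it from the output, keeping one child of each $\min$ gate and both children of each $+$ gate. Its *exponent* $\alpha\in\mathbb Z_{\ge0}^{qn}$ counts the occurrences of each literal. A parse computes an affine function with linear part $\alpha$, and the network computes the minimum of these functions. The *scope* of an occurrence of a node in a parse is the set of positions $i$ that have a literal at or below it.

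**Lemma 14.** *Let $\mathcal R$ be any relation, and let $F$ be a pure network with $\sup_{[0,t]^{qn}}|F-\Phi_{\mathcal R}|<t/8$. One can choose for each $r\in\mathcal R$ a parse $\Pi_r$ with exponent $\chi_r$ so that the following holds. If a node occurs in $\Pi_r$ and in $\Pi_{r'}$, where possibly $r=r'$, then the two occurrences have the same scope $S$. Moreover, the word equal to $r'$ on $S$ and to $r$ on $\overline S$ belongs to $\mathcal R$.*

*Proof.* Put $G(\xi)=\frac2tF(\frac t2(\mathbf 1+\xi))-n$. Then $|G-\Phi_{\mathcal R}|\le\varepsilon$ on $Q=[-1,1]^{qn}$ for some $\varepsilon<1/4$. Under this substitution, a parse with exponent $\alpha$ computes $\gamma+\langle\alpha,\xi\rangle$ for some *offset* $\gamma$. Every parse satisfies

$$\gamma+\langle\alpha,\xi\rangle\ge\Phi_{\mathcal R}(\xi)-\varepsilon\qquad(\xi\in Q).\tag{10}$$

In particular $\gamma\ge-\varepsilon$.

*Choice of parses.* Let $\Pi_r$ attain the minimum at $\xi^r=\frac12\mathbf 1-\chi_r$. The word $r$ is optimal at $\xi^r$ and at all the points $\xi^r\pm\frac12e_j$, which lie in $Q$. Hence $\gamma+\langle\alpha-\chi_r,\xi\rangle$ is at most $\varepsilon$ at $\xi^r$ and at least $-\varepsilon$ at $\xi^r\pm\frac12e_j$. It follows that $\|\alpha-\chi_r\|_\infty\le4\varepsilon<1$. So $\alpha=\chi_r$ and $\gamma\le\varepsilon$.

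*Exchange.* Take one copy each of $\Pi_r$ and $\Pi_{r'}$, and exchange the subtrees at the two occurrences, whose scopes we call $S$ and $S'$. This produces two parses whose offsets sum to at most $2\varepsilon$. Each offset is therefore at most $3\varepsilon$.

Let $\alpha$ be the exponent of the modified $\Pi_r$. Put $\xi_j=-1$ where $\alpha_j\ge1$, and $\xi_j=1$ elsewhere. Then $\langle\chi_{r''}-\alpha,\xi\rangle=\|\chi_{r''}-\alpha\|_1$ for every word $r''$. By (10),
$$\min_{r''\in\mathcal R}\|\chi_{r''}-\alpha\|_1\le4\varepsilon<1.$$
Thus $\alpha=\chi_{r''}$ for some $r''\in\mathcal R$. Block $i$ of $\alpha$ has sum $1-\mathbf 1_S(i)+\mathbf 1_{S'}(i)$, so $S=S'$, and $r''$ is the stated word. □

Now let $F$ satisfy (9), and fix these parses for $\mathcal R=\mathcal C$. A codeword $c$ *uses* the network nodes that occur in $\Pi_c$. In $\Pi_c$, keep the literals and those $+$ gates whose two children both have nonempty scope. Each position has exactly one literal, so the scopes of the kept nodes form a binary decomposition $T_c$. Different nodes of $T_c$ have different scopes. By Lemma 14 they are different nodes of $F$.

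**Lemma 15.** *Every codeword that uses the network node corresponding to $v\in T_c$ lies in $c+L_v$.*

*Proof.* Let $c'$ use that node, and put $z=c'-c$. If the node is a literal at position $i$, then $z_i=0$, so $z\in\mathcal C_{X\setminus\{i\}}=L_v$.

Otherwise the node is a $+$ gate, and both codewords use both its children. Let $A$ and $B$ be their scopes. By Lemma 14 and linearity, the parts of $z$ on $A$ and on $B$, extended by zero, are codewords. The remaining part of $z$ is then a codeword too, and $z\in L_v$. □

**Lemma 16.** *The combined number of literals and $+$ gates in $F$ is at least $q^{-k}\sum_{c\in\mathcal C}\tau(T_c)$.*

*Proof.* Let each used literal or $+$ gate divide one unit equally among the codewords that use it. By Lemma 15, the codeword $c$ receives at least $1/|L_v|=q^{\omega(v)-k}$ from each $v\in T_c$. □

**Lemma 17.** *The number of $\min$ gates in $F$ is at least $q^{-k}\sum_{c\in\mathcal C}\mu(T_c)$.*

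*Proof.* *Fresh codewords.* List the codewords in any order. Call a codeword *fresh* if it is not the first and it uses a node that no earlier codeword uses. We claim that there are at most as many fresh codewords as $\min$ gates.

Let $c$ be fresh, and call a node *old* if an earlier codeword uses it. The output is old, so $\Pi_c$ contains an old node $g$ followed by a child that is not old. Both children of an old $+$ gate are old, so $g$ is a $\min$ gate. At least one child of an old $\min$ gate is old. Once $c$ has been listed, both children of $g$ have therefore been used. Charge $c$ to $g$. No later codeword can be charged to $g$, which proves the claim.

*Coset leaders.* Order $X$, and order $\mathbb F_q$ with $0$ first. Let $J(S)$ be the set of first nonzero positions of the nonzero words in $\mathcal C_S$. By Gaussian elimination, $J(S)$ is a subset of $S$ of size $d(S)$. It is monotone in $S$, and restriction to $J(X)$ is a bijection $\mathcal C\to\mathbb F_q^{J(X)}$.

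For a node $v$ of a binary decomposition $T$, put
$$J_v=J(\overline{S_v})\cup\bigcup_{v'\text{ child of }v}J(S_{v'}).$$
Let $Y_v$ be the set of codewords that vanish on $J_v$ but do not vanish on all of $J(S_v)$. The sets $J_v$ and $J_v\cup J(S_v)=J(\overline{S_v})\cup J(S_v)$ are subsets of $J(X)$ of sizes $k-\omega(v)$ and $k-\lambda(v)$. Hence
$$|Y_v|=q^{\omega(v)}-q^{\lambda(v)}.$$

The sets $Y_v$, $v\in T$, are pairwise disjoint. Indeed, take distinct nodes $v,v'$, named so that $v'$ is not an ancestor of $v$. Then $S_{v'}$ lies in $\overline{S_v}$ or in the set of a child of $v$. So every word of $Y_v$ vanishes on $J(S_{v'})$ and is outside $Y_{v'}$. Consequently $Y(T):=\bigcup_vY_v$ has exactly $\mu(T)$ elements.

Each $y\in Y_v$ is nonzero and is lexicographically first in $y+L_v$. To see this, note that the summands of $L_v$ have disjoint supports. The first nonzero position of any nonzero $z\in L_v$ therefore lies in $J_v$. At that position $y$ is zero and $y+z$ is not.

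*Random translation.* Choose $c_0\in\mathcal C$ uniformly, and list the codewords $c$ in the lexicographic order of $c-c_0$. Suppose $c-c_0\in Y_v$ for some $v\in T_c$. Then $c$ is not first in the list, but it precedes all other words of $c+L_v$. By Lemma 15, $c$ is fresh. The tree $T_c$ does not depend on $c_0$, so
$$\Pr[c\text{ is fresh}]\ge\Pr[c-c_0\in Y(T_c)]=q^{-k}\mu(T_c).$$
Sum over $c$ and apply the first claim. □

*Proof of Theorem 8.* An exact network on either score domain satisfies (9). Lemmas 16 and 17 give the two separate lower bounds. Adding them shows that $F$ has size at least
$$q^{-k}\sum_{c\in\mathcal C}\bigl(\tau(T_c)+\mu(T_c)\bigr)\ge\min_T\bigl(\tau(T)+\mu(T)\bigr).$$
Proposition 10 attains each of the three bounds. □

## C Proof of the Weighted Lower Bound

Fix a hard weighted network with $m$ gates that computes $\Phi_{\mathcal C}$ on $\mathbb R^{qn}$. Regard the output sum as the only input of an extra gate $o$. There are then $2m+1$ sums, each an input of exactly one gate. The *children* of a sum $y=\langle b_y,u\rangle+\sum_hw_hf_h$ are the gates $h$ with $w_h>0$.

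Define polytopes recursively by
$$P_y=b_y+\sum_hw_hP_h,\qquad P_g=\operatorname{conv}\bigcup_{y\text{ input of }g}P_y.$$
Each sum or gate computes the minimum of $\langle u,\cdot\rangle$ over its polytope. A polytope is determined by this function, so $P_o=\operatorname{conv}\{\chi_c:c\in\mathcal C\}$.

For $g\ne o$, let the *scope* $S_g$ be the set of positions whose block is not constant on $P_g$. Put $S_o=X$. If $y$ is an input of $g$, then the scopes of its children lie in $S_g$, and every block outside these scopes is constant on $P_y$. The scopes of the children may overlap.

For a codeword $c$, select at each gate an input that attains the minimum at $u=-\chi_c$. Define $x_y(c)=b_y+\sum_hw_hx_h(c)$, and let $x_g(c)=x_y(c)$ for the selected input $y$ of $g$. These points minimize $\langle-\chi_c,\cdot\rangle$ over their polytopes, so $x_o(c)=\chi_c$. We say that $c$ *uses* the gate $o$, the selected input of each gate it uses, and all children of each sum it uses.

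**Lemma 18.** *Suppose that $c$ and $c'$ both use a gate $g$.*

1. *For $i\in S_g$, the points $x_g(c)$ and $x_g(c')$ agree in block $i$ if and only if $c_i=c'_i$.*
2. *The set $S_g\cap\operatorname{supp}(c'-c)$ is a union of supports of codewords.*

*Proof.* Both statements are immediate for $g=o$, so let $g\ne o$. Let $K_c$ be the convex cone generated by the vectors $\chi_{c''}-\chi_c$, $c''\in\mathcal C$. In any vector of $K_c$, block $i$ has sum zero and is nonnegative away from the symbol $c_i$. Thus a nonzero block $i$ has exactly one negative entry, and that entry is at $c_i$.

We have $P_o-x_o(c)\subseteq K_c$. If $y$ is the selected input of a gate $g'$ and $h$ is a child of $y$, then
$$w_h\bigl(P_h-x_h(c)\bigr)\subseteq P_y-x_y(c)\subseteq P_{g'}-x_{g'}(c).$$
Since $w_h>0$ and $K_c$ is a cone, induction from $o$ gives

$$P_g-x_g(c)\subseteq K_c,\qquad\text{and likewise}\qquad P_g-x_g(c')\subseteq K_{c'}.\tag{11}$$

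Put $\Delta=x_g(c')-x_g(c)$. Then $\Delta\in K_c$ and $-\Delta\in K_{c'}$.

(1) If block $i$ of $\Delta$ is nonzero, it is negative at $c_i$ and positive at $c_i'$. Hence $c_i\ne c'_i$. Suppose instead that it is zero. As $i\in S_g$, some $x\in P_g$ differs from $x_g(c)$ in block $i$. The vectors $x-x_g(c)\in K_c$ and $x-x_g(c')\in K_{c'}$ then have the same nonzero block $i$. Its only negative entry is at both $c_i$ and $c'_i$, so $c_i=c'_i$.

(2) By (1), the nonzero blocks of $\Delta$ are exactly those in $S_g\cap\operatorname{supp}(c'-c)$. Write $\Delta=\sum_j\theta_j(\chi_{c^j}-\chi_c)$ with $\theta_j>0$ and $c^j\in\mathcal C$. The entry of $\Delta$ at $(i,c_i)$ is $-\sum_{j:\,c^j_i\ne c_i}\theta_j$. So the set of nonzero blocks is also $\bigcup_j\operatorname{supp}(c^j-c)$. □

**Lemma 19.** *Let $y$ be an input of $g$, with children $h_1,\dots,h_s$, where $s\ge0$. Put $A_j=S_{h_j}\setminus\bigcup_{l<j}S_{h_l}$. The number of codewords that use $y$ is at most*
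$$q^{\,d(\overline{S_g})+\sum_jd(A_j)}.$$

*Proof.* Choose $I_j\subseteq A_j$ of size $d(A_j)$ such that no nonzero word of $\mathcal C_{A_j}$ vanishes on $I_j$. Choose $I_0\subseteq\overline{S_g}$ in the same way for $\mathcal C_{\overline{S_g}}$. Let $c,c'$ use $y$ and agree on $I_0\cup\dots\cup I_s$. It suffices to show that $z=c'-c$ is zero. Note that both codewords use $g$ and all the $h_j$.

Assume inductively that $z$ vanishes on $S_{h_1},\dots,S_{h_{j-1}}$. Then $S_{h_j}\cap\operatorname{supp}z\subseteq A_j\setminus I_j$. No nonzero codeword is supported in $A_j\setminus I_j$. By Lemma 18(2), $z$ vanishes on $S_{h_j}$.

Next, let $i\in S_g$ lie in none of the $S_{h_j}$. Block $i$ is constant on $P_y$, which contains $x_g(c)$ and $x_g(c')$. Lemma 18(1) gives $z_i=0$.

Thus $z\in\mathcal C_{\overline{S_g}}$. Since $z$ vanishes on $I_0$, it is zero. □

The next lemma concerns only the code. It assembles a decomposition from decompositions of overlapping sets.

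**Lemma 20.** *Let $S_1,\dots,S_s\subseteq S\subseteq X$, and let $A_j\subseteq S_j$ be pairwise disjoint. Then*
$$\kappa(S)\le\max\Bigl\{\kappa(S_1),\dots,\kappa(S_s),\ k-d(\overline S)-\sum_jd(A_j)\Bigr\}.$$

*Proof.* For pairwise disjoint sets $B_1,\dots,B_p\subseteq B$ and any set $W$,

$$\sum_l\bigl(d(B_l)-d(B_l\cap W)\bigr)\le d(W\cup B)-d(W).\tag{12}$$

To obtain this, apply (7) to $B_l$ and $W\cup B_1\cup\dots\cup B_{l-1}$, sum over $l$, and use monotonicity.

*Choosing disjoint parts.* Choose pairwise disjoint sets $W_j\subseteq S_j$ that maximize $\sum_jd(W_j)$. We claim that

$$\lambda(W_j)\le\lambda(Y)\qquad\text{whenever }W_j\subseteq Y\subseteq S_j.\tag{13}$$

Replacing $W_j$ by $Y$ and every other $W_l$ by $W_l\cap\overline Y$ gives an admissible family. By maximality, and then by (12) with $W=\overline Y$ and $B=\overline{W_j}$,
$$d(Y)-d(W_j)\le\sum_{l\ne j}\bigl(d(W_l)-d(W_l\cap\overline Y)\bigr)\le d(\overline{W_j})-d(\overline Y).$$
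This is (13).

*Restricting decompositions.* Take an optimal decomposition of $S_j$ and intersect all its sets with $W=W_j$. The result is a decomposition of $W_j$. At a node that carried $B$, with children carrying $B_1,\dots,B_p$, the value of $\omega$ increases by
$$\bigl(d(\overline B)-d(\overline B\cup\overline W)\bigr)+\sum_l\bigl(d(B_l)-d(B_l\cap W)\bigr).$$
By (7) and (12), this is at most
$$d(\overline B\cap\overline W)-d(\overline W)+d(W\cup B)-d(W)=\lambda(W)-\lambda(W\cup B).$$
The last quantity is nonpositive by (13). Hence $\kappa(W_j)\le\kappa(S_j)$.

Finally, attach the decompositions of the $W_j$ below a root carrying $S$. At that root, $\omega=k-d(\overline S)-\sum_jd(W_j)$, and $\sum_jd(W_j)\ge\sum_jd(A_j)$. □

*Proof of Theorem 9.* The upper bound follows from Lemma 7 and Proposition 10.

For the lower bound, call a gate $g$ *wide* if $\kappa(S_g)\ge\kappa$. The gate $o$ is wide. Let $y$ be an input of a wide gate $g$. If $y$ has a wide child, fix one and call it the *successor* of $y$. Otherwise call $y$ *terminal*. For terminal $y$, apply Lemma 20 to the scopes of its children and the sets $A_j$ of Lemma 19. No child is wide, so
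$$k-d(\overline{S_g})-\sum_jd(A_j)\ge\kappa.$$
By Lemma 19, at most $q^{k-\kappa}$ codewords use a terminal sum.

Consider all walks that start at $o$, move from a gate to any of its inputs, and move from a nonterminal sum to its successor. Suppose they reach $m'\le m$ gates other than $o$. They then reach $2m'+1$ sums. Each of the $m'$ gates is the successor of one of these sums, so at most $m'+1$ of the sums are terminal.

For any codeword, the walk that always takes its selected input ends at a terminal sum that the codeword uses. Therefore $q^k\le(m+1)q^{k-\kappa}$, that is, $m\ge q^\kappa-1$. □

## D The Upper Bound and the Instances

*Proof of Lemma 7.* Start with a decomposition of $X$ of width $\kappa$, and delete the nodes with empty sets. Whenever $i\in S_v$ lies in no child of an original node $v$, add a child $\{i\}$. This does not increase $\omega(v)$. The new leaf has $\omega=k-d(X\setminus\{i\})\le\kappa$, because the original $L_v$ is contained in $\mathcal C_{X\setminus\{i\}}$.

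Now replace each node with one child by that child. At a node $v$ with more than two children, merge the children two at a time. Every resulting node $v'$ has $L_{v'}\supseteq L_v$. We obtain a binary decomposition of width $\kappa$.

In any decomposition of $X$, the integers
$$\omega(v)-\lambda(v)=d(S_v)-\sum_{v'\text{ child of }v}d(S_{v'})$$
are nonnegative and sum to $k$. Hence $\kappa\ge\max\{1,\rho\}$. It also follows that at most $k$ terms of $\mu(T)$ are nonzero, and each is at most $q^\kappa-1$ when $T$ has width $\kappa$.

In a binary decomposition, a leaf has $\omega\le1$. At a node with child sets $A,B$, applying (7) to $\overline A,\overline B$ gives $\omega\le\lambda(A)+\lambda(B)$. So $\kappa\le\max\{1,2\rho\}$. □

*Proof of Proposition 10.* For $c\in\mathcal C$ and $S\subseteq X$, define the message
$$m_S(c)=\min_{z\in\mathcal C_S}\sum_{i\in S}u_{i,c_i+z_i}.$$
It depends only on the class of $c$ modulo $\mathcal C_S\oplus\mathcal C_{\overline S}$, and $m_X(0)=\Phi_{\mathcal C}$.

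At a leaf $v$ with set $\{i\}$, put $a_v(c)=u_{i,c_i}$. At a node $v$ with child sets $A,B$, put $a_v(c)=m_A(c)+m_B(c)$. In both cases $a_v(c)$ depends only on $c$ modulo $L_v$. These values therefore take $q^{\omega(v)}$ literals or additions.

Moreover $m_{S_v}(c)=\min_{z\in\mathcal C_{S_v}}a_v(c+z)$. Each of the $q^{\lambda(v)}$ messages at $v$ is thus a minimum of $q^{\omega(v)-\lambda(v)}$ of these values. This takes $q^{\omega(v)}-q^{\lambda(v)}$ binary $\min$ gates in total. □

*Proof of Proposition 12.* We use two published facts.

First, the treewidth of the cycle matroid of a loopless graph with at least one edge equals the treewidth of the graph (Hliněný & Whittle, 2006). Parallel edges affect neither quantity. In their definition, a node whose branches carry $B_1,\dots,B_p$ has width $\sum_l\operatorname{rk}(\overline{B_l})-(p-1)\operatorname{rk}(X)$. The column matroid of a generator matrix has $\operatorname{rk}(\overline B)=k-d(B)$, so this node width is our $\omega$.

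Second, suppose a graph has a family of connected vertex sets, any two of which meet or are adjacent, and no $p$ vertices meet all of them. Then its treewidth is at least $p$ (Seymour & Thomas, 1993).

(2) The incidence matrix of $G$ generates the cut code and represents the cycle matroid, so $\kappa=\operatorname{tw}(G)$. We have
$$\Phi_{\mathcal C}(u)=\sum_eu_{e,0}-\operatorname{maxcut}_G\bigl((u_{e,0}-u_{e,1})_e\bigr).$$
An input-convex network for $\operatorname{maxcut}_G$ thus gives an exact weighted network for $\Phi_{\mathcal C}$ with one $\min$ gate per unit. Apply Corollary 11(2).

(1) The cycle code of the grid is the cut code of its planar dual. The dual is an $(N-1)\times(N-1)$ grid with an extra vertex joined to the boundary. That grid has treewidth at most $N-1$, so the dual has treewidth at most $N$.

For the reverse inequality, take the following vertex sets in the dual:

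- each union of a row and a column of the upper-left $(N-2)\times(N-2)$ subgrid;
- the last row;
- the last column without its last vertex;
- the extra vertex.

These sets are connected, and any two meet or are adjacent. Meeting all of them takes $(N-2)+3=N+1$ vertices. Hence $\kappa=N$. The size bounds follow from $n=2N(N-1)$ and $k=(N-1)^2$.

(3) An MDS code has $d(S)=0$ whenever $|S|\le n-k$. In any decomposition of $X$, take a deepest node $v$ with $|S_v|>n-k$. Its children have at most $n-k$ elements, and $|\overline{S_v}|\le k-1\le n-k$. So $\omega(v)=k$, which gives $\kappa=k$, as in Kashyap & Thangaraj (2012). Theorem 9 gives $M\ge q^k-1$, and comparing all codewords attains this.

(4) Here $d(S)=|S|$, so every binary decomposition has width $1$. In a hard weighted network, let $V_g$ be the sum of the direction spaces of the polytopes $P_1,\dots,P_g$, with $V_0=0$. Each of the two input polytopes of gate $g$ lies in a translate of $V_{g-1}$. Hence $\dim V_g\le\dim V_{g-1}+1$, and $m\ge\dim P_o=n(q-1)$. Theorem 9 gives the matching upper bound. □

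*Proof of Proposition 13.* Let $\mathcal C$ be the grid cycle code and $\mathcal O$ the set of odd-weight words. Two-colour the vertices of the grid properly. For $j=1,2$, let $\mathcal A_j$ consist of the edge sets with even degree at every vertex of colour $j$. The stars of one colour partition the edges. So $\mathcal A_j$ is a direct sum of parity-check codes, and all its words have even weight. Also $\mathcal A_1\cap\mathcal A_2=\mathcal C$. The two-state parity recurrence gives pure networks of size $O(n)$ for $\mathcal A_1$, $\mathcal A_2$ and $\mathcal O$.

We claim that

$$\Phi_{\mathcal R}=\min\bigl\{\Phi_{\mathcal O},\ \tfrac12(\Phi_{\mathcal A_1}+\Phi_{\mathcal A_2})\bigr\}.\tag{14}$$

The right side is at most the left because $\mathcal C\subseteq\mathcal A_j$. For the converse, take $a\in\mathcal A_1$ and $b\in\mathcal A_2$. If $a=b$, this word lies in $\mathcal R$. Otherwise they differ in at least two positions. Choose uniformly an odd-weight word that agrees with $a$ and $b$ wherever they agree. Its other symbols are each uniform, so its expected cost is the average of the costs of $a$ and $b$. This proves (14).

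Now
$$\operatorname{softmin}_\beta(x,y)+\beta\log2=\frac{x+y}2-\beta\log\cosh\frac{x-y}{2\beta},$$
and $0\le\log\cosh s\le s^2/2$. On $[0,t]^{2n}$ the two values being averaged in (14) differ by at most $nt$. Replacing the average by the shifted softmin therefore introduces an error of at most $n^2t^2/(8\beta)$.

For the lower bound, apply Lemma 14 to $\mathcal R$, and form $T_c$ for each $c\in\mathcal C$ as in Appendix B. By Proposition 12(1), $T_c$ has a node $v$ with $\omega(v)\ge N$, computed in $\mathcal C$. Since $N>1$, this node is a $+$ gate. Let $A,B$ be the scopes of its children.

Divide the words of $\mathcal C$ that use this gate into four classes, according to their parities on $A$ and on $B$. Within a class, exchanging the part on $A$ or on $B$ gives an even-weight word of $\mathcal R$, hence a word of $\mathcal C$. As in Lemma 15, each class lies in one coset of $L_v$. So at most $4\cdot2^{k-N}$ words of $\mathcal C$ use the gate, and the network has at least $2^{N-2}$ such gates. □
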